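# A LENGTH SCALING ALGORITHM FOR THE INTEGER MAXIMUM FLOW PROBLEM WITH MANY BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-budget maximum flow problem asks for the largest integer flow from a source to a sink that satisfies $k$ budget constraints. With one budget, the answer is the floor of the real optimum $v^*$. With two budgets, the problem is NP-hard. We give a deterministic algorithm, polynomial in both the size of the network and $k$, that finds an integer flow satisfying every budget and having value at least $\lfloor v^*\rfloor-3k(k+1)$. The arc costs may be nonnegative and linear, or nondecreasing, convex and linear between successive integers. The loss does not depend on the network, the capacities or the costs.

The same method splits a necklace of any length, with $k$ types of beads, among $q$ thieves in polynomial time with $O(qk^2)$ cuts. It also rounds the linear relaxations of matroid intersection and matching with $k$ nonnegative budgets, losing $O(k^2)$ and $O(k^2\log(k+1))$ times the largest weight, respectively. For flows, guaranteeing a loss smaller than $\lfloor k/2\rfloor$ is NP-hard. We do not close the gap between $k$ and $k^2$.

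## 1. INTRODUCTION

Consider a directed network $G=(N,A)$ with $n$ nodes, a source $s$ and a sink $t$. Parallel arcs are allowed. An arc $e$ has a capacity $u_e$, and each unit of flow on it consumes $c^r_e$ units of resource $r$, for $r=1,\dots,k$. Resource $r$ has a budget $D^r$. The *multi-budget maximum flow problem* is:

$$\text{Maximize } v \tag{1a}$$

subject to

$$\sum_{e \text{ leaving } i}x_e-\sum_{e\text{ entering } i}x_e=\begin{cases}v& i=s,\\ -v& i=t,\\ 0&\text{otherwise,}\end{cases} \tag{1b}$$

$$0\le x_e\le u_e\quad\text{for } e\in A, \tag{1c}$$

$$\sum_{e\in A}c^r_ex_e\le D^r\quad\text{for } r=1,\dots,k, \tag{1d}$$

$$x_e \text{ integer for } e\in A. \tag{1e}$$

We write $v^*$ for the optimal value of the relaxation (1a)–(1d). The number $k\ge1$ is part of the input, and logarithms are to base 2. Convex costs are treated in Section 5. Until then we make two assumptions.

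**Assumption 1 (Integer data).** *The capacities, costs and budgets are finite integers.*

**Assumption 2 (Nonnegative data).** *The capacities, costs and budgets are nonnegative.*

Ahuja and Orlin [1993] studied the case $k=1$. They showed that capacity scaling solves it as quickly as it solves the minimum cost flow problem, and that the integer optimum is $\lfloor v^*\rfloor$. Their motivating application was Fulkerson's [1959] problem of enlarging a network within a budget. If capacity comes in whole units and uses several resources, such as money, labor and materials, that application becomes the convex version of (1). It is then natural to ask how close to $v^*$ an efficient algorithm can come without exceeding any budget.

Two earlier lines of work bear on this question.

The first concerns budgeted matchings. Berger et al. [2011] handled one budget and Grandoni and Zenklusen [2010] handled two, in both cases losing a constant number of heaviest edges. Grandoni et al. [2014] handled any fixed $k$ with a loss of $O(k^2)$ heaviest edges. They used a theorem of Stromquist and Woodall [1985] and enumerated the places at which to cut, so the exponent of their running time grows with $k$. Chekuri, Vondrák and Zenklusen [2011] gave randomized approximation schemes, with multiplicative guarantees, for matchings and matroid intersection. A recent preprint (arXiv:2612.47190) refers to further work on linear additive loss under strict budgets, which we have not seen. We claim no novelty for the mere existence of solutions with loss $O(k)$.

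The second concerns necklace splitting. A necklace with $k$ types of beads can be divided fairly between two thieves with $k$ cuts (Goldberg and West [1985]; see Alon [1987] for more thieves). Finding such cuts is PPA-complete (Filos-Ratsikas and Goldberg [2019]). Alon and Graur [2021] gave an algorithm, polynomial for all $k$, that uses $O(k\log M)$ cuts, where $M$ is the largest number of beads of one type.

Thus, in these results, either the exponent of the running time grows with $k$ or the additive loss grows with the instance. We avoid both. For every positive integer $P$, our algorithm finds a solution of (1) with value at least

$$\lfloor v^*\rfloor-3k(P+1)$$

in $n^{4k/P}$ times polynomial time. Taking $P=k$ gives the result in the abstract. To our knowledge, this is the first algorithm for (1), and the first for necklace splitting, that is polynomial for unbounded $k$ and has an additive guarantee depending on $k$ alone.

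The algorithm scales the lengths of the paths on which the flow is fractional. Each phase solves a coarse problem exactly, using a topological theorem to limit the search. The work in a phase is exponential in $k$, but the phase shortens the fractional paths so much that $k$ phases suffice, and these two effects balance.

The result falls short of the natural goal, which is a loss of $O(k)$ in polynomial time. Moreover, when $k\ge\log n$, the adaptation of Alon and Graur's method in Section 3 is already at least as good. The improvement over that method is in the range $k=o(\log n)$. Theorem 2 shows that reaching the goal would give a polynomial-time algorithm for necklace splitting with $O(k)$ cuts.

## 2. RELATIONSHIP TO THE NECKLACE SPLITTING PROBLEM

Both problems reduce to the following *sequence rounding problem*. The input consists of:

- rational vectors $a_1,\dots,a_\ell$ of dimension $k$, with entries of any sign;
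- a partition of $\{1,\dots,\ell\}$ into intervals, called *segments*, each with at most $L$ elements;
- a rational vector $y\in[0,1]^\ell$ that is constant on each segment.

A *cut* divides one segment into two. A *state* is a partition obtained by making cuts, together with a vector $z\in[0,1]^\ell$ that is constant on each segment of that partition and satisfies

$$\sum_{p=1}^{\ell} z_pa_p=\sum_{p=1}^{\ell} y_pa_p. \tag{2}$$

For an interval $I$, let $a(I)=\sum_{p\in I}a_p$. A segment is *fractional* if $0<z_p<1$ on it. A state is *reduced* if the vectors $a(I)$ of its fractional segments are linearly independent. Such a state has at most $k$ fractional segments. A reduced state is *final* if each fractional segment has a single element. The problem is to reach a final state with few cuts.

To obtain a sequence from a network, we use chains. A *chain* in a set $F$ of arcs is a path or cycle, with directions ignored, whose internal nodes are each incident to exactly two arcs of $F$. In a cycle, one node serves as both ends.

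**Lemma 1.** *Suppose that $x^0$ satisfies (1b)–(1d) with integer value $v$. In polynomial time we can find a flow $x$ with the same value and the same $k$ costs, such that $\lfloor x^0\rfloor\le x\le\lceil x^0\rceil$ and the arcs on which $x$ is fractional are partitioned into at most $3k$ chains.*

**Proof.** Let $x$ be a vertex of the polytope of flows with this value, these costs and these bounds. Let $F$ be its set of fractional arcs.

The circulations supported on $F$, with negative entries allowed, form a space of dimension at most $k$. Otherwise some nonzero circulation $d$ would have all $k$ costs equal to zero, and $x\pm\varepsilon d$ would lie in the polytope. Since $v$ is an integer, no node is incident to exactly one arc of $F$.

Consider a component of $F$ whose cycle space has dimension $g$. If the component is a cycle, it is one chain and $g=1$. Otherwise, suppress its nodes of degree two. This leaves $n'$ nodes of degree at least three and $m'$ edges, each representing a chain. Then $3n'\le2m'$, and so $g=m'-n'+1>m'/3$. Summing over the components gives at most $3k$ chains. ♦

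**Theorem 1.** *Given a flow satisfying (1b)–(1d) with integer value $v$, we can construct in polynomial time a sequence rounding problem of dimension $k$ with $L\le n$. Any final state with $\gamma$ cuts yields, in polynomial time, a solution of (1) with value at least $v-3k-\gamma/2$.*

**Proof.** Take the flow $x$ of Lemma 1. Traverse each chain in one direction, and let its arcs in order form one segment. Write $c_e=(c^1_e,\dots,c^k_e)$, and define

$$y_e=x_e-\lfloor x_e\rfloor,\quad a_e=c_e\qquad\text{if } e \text{ is a forward arc},$$

$$y_e=\lceil x_e\rceil-x_e,\quad a_e=-c_e\qquad\text{if } e \text{ is a backward arc}.$$

At an internal node of a chain, all other arcs carry integer flow. Constraint (1b) therefore implies that $y$ is constant on the chain.

Given a final state $z$, put $x'_e=\lfloor x_e\rfloor+z_e$ on forward arcs, $x'_e=\lceil x_e\rceil-z_e$ on backward arcs, and $x'_e=x_e$ elsewhere. By (2), $x'$ has the same costs as $x$. Let $\bar x=\lfloor x'\rfloor$. By Assumptions 1 and 2, $\bar x$ satisfies (1c) and (1d).

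The vector $\bar x$ corresponds to a 0–1 vector $\bar z$ that differs from $z$ only on segments with one element. Hence $\bar z$ is also constant on every segment. Passing from $x$ to $\bar x$ sends $\bar z_e-y_e$ units along each chain arc $e$, in the direction of traversal. This changes the net outflow of a node only at a cut or at the end of a chain, and by at most one unit for each. The changes sum to zero, and their absolute values sum to at most $\gamma+6k$.

Consequently, the net outflow of $\bar x$ from any node set containing $s$ but not $t$ is at least $v-3k-\gamma/2$. By the max-flow min-cut theorem, the network with capacities $\bar x$ has an integer flow of at least this value. That flow satisfies the budgets because the costs are nonnegative. ♦

There is also a reduction in the opposite direction. In the *necklace splitting problem*, beads of $k$ types lie on a line and are to be divided among $q$ thieves. Each thief must receive a $1/q$ share of each type, rounded up or down. A cut is needed wherever adjacent beads go to different thieves.

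**Theorem 2.** *Suppose that a polynomial-time algorithm solves (1) to within an additive error $f(k)$ of the integer optimum. Then a necklace with $k$ types, each occurring an even number of times, can be split between two thieves in polynomial time with at most $3(k+f(2k))+1$ cuts.*

**Proof.** For a necklace with $\ell$ beads, introduce nodes $\alpha_1,\dots,\alpha_\ell$ and $\beta_0,\dots,\beta_\ell$. Add unit capacity arcs $(s,\alpha_p)$, $(\alpha_p,\beta_{p-1})$, $(\alpha_p,\beta_p)$ and $(\beta_p,t)$. Flow on $(\alpha_p,\beta_{p-1})$ gives bead $p$ to the first thief, and flow on $(\alpha_p,\beta_p)$ gives it to the second. Use $2k$ budgets to limit each thief to half of each type.

The solutions of (1) are the partial allocations within these limits in which no bead of the second thief is immediately followed by a bead of the first. The necklace has a fair splitting with $k$ cuts. Discarding at most one bead at each cut gives a flow of value at least $\ell-k$.

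The algorithm therefore leaves at most $g=k+f(2k)$ beads unallocated. Distribute these so as to complete both shares. They separate the other beads into at most $g+1$ stretches, and the owner changes at most once in each stretch. This uses at most $3g+1$ cuts. ♦

A standard construction shows that $f(k)$ must grow at least linearly.

**Theorem 3.** *For each fixed $k\ge2$, it is NP-hard to solve (1) with an additive error smaller than $\lfloor k/2\rfloor$.*

**Proof.** Given positive integers $b_1,\dots,b_{2h}$ with sum $2B$, it is NP-complete to decide whether some $h$ of them have sum $B$ (Garey and Johnson [1979]). Take $2h$ parallel arcs from $s$ to $t$ with unit capacity. Give arc $j$ the two costs $b_j$ and $2B-b_j$, and use the budgets $B$ and $2Bh-B$.

Adding the two constraints shows that at most $h$ arcs can be used. Exactly $h$ can be used if and only if the answer is yes. Now take $\lfloor k/2\rfloor$ copies of this network in parallel, each with its own two budgets. The optimum is $h\lfloor k/2\rfloor$ for a yes instance and at most $(h-1)\lfloor k/2\rfloor$ otherwise. ♦

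## 3. HALVING ALGORITHM

This section describes a simple algorithm for sequence rounding. It is the method of Alon and Graur [2021], stated in our notation. Both it and the scaling algorithm use a procedure that we call *reduce*.

**Lemma 2.** *In polynomial time, any state can be converted into a reduced state without making a cut and without changing $z$ on a segment that is not fractional.*

**Proof.** Treat the values of $z$ on the fractional segments as variables in $[0,1]$, and find a vertex of the nonempty polytope defined by (2). At a vertex, the columns $a(I)$ of the variables lying strictly between their bounds are linearly independent. ♦

In a reduced state, the fractional values are the unique solution of a linear system. The data of that system are sums of input vectors and the fixed right-hand side of (2). These values therefore have polynomial size, however often we apply the procedure.

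```
algorithm halving;
begin
  z := y; reduce;
  while some fractional segment has more than one element do
  begin
    cut each such segment into two parts of nearly equal length;
    reduce;
  end;
end;
```

**Figure 1.** The halving algorithm.

Each iteration makes at most $k$ cuts. After $j$ iterations, every fractional segment has at most $\lceil L/2^j\rceil$ elements. This proves the following lemma.

**Lemma 3.** *The halving algorithm reaches a final state in polynomial time with at most $k\lceil\log L\rceil$ cuts.* ♦

By Theorem 1, the resulting loss for flows is $O(k\log n)$. To remove the dependence on $n$, we need to divide the lengths by a much larger factor while still making only $O(k)$ cuts in each iteration.

## 4. LENGTH SCALING ALGORITHM

We use the following theorem of Hobby and Rice [1965].

**Hobby–Rice Theorem.** *For any $k$ integrable real functions $f_1,\dots,f_k$ on an interval, there is a function $\sigma$ with values $\pm1$ and at most $k$ sign changes such that $\int\sigma f_r=0$ for all $r$.*

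Stromquist and Woodall [1985] used repeated halving to obtain any prescribed fraction of several measures. The next lemma adapts their argument to a fraction that varies along the interval. A *jump* of a step function is an interior point at which its value changes.

**Lemma 4.** *Let $\alpha:[0,b]\to\mathbb R^k$ be a step function. Let $\eta:[0,b]\to[0,1]$ be constant on each of $h$ consecutive subintervals that cover $[0,b]$. Then there is a step function $g$ with values in $\{0,1\}$ and at most $h-1+2k$ jumps such that $\int g\alpha=\int\eta\alpha$.*

**Proof.** Suppose first that the values of $\eta$ are multiples of $2^{-p}$. We use induction on $p$. If $p=0$, take $g=\eta$.

If $p\ge1$, let $\varphi$ equal 1 where $\eta\ge1/2$ and 0 elsewhere, and let $\eta'=2\eta-\varphi$. Both functions are constant on the $h$ subintervals. The values of $\eta'$ lie in $[0,1]$ and are multiples of $2^{-(p-1)}$. By induction, some 0–1 function $g'$ with at most $h-1+2k$ jumps satisfies $\int g'\alpha=\int\eta'\alpha$.

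Apply the Hobby–Rice theorem to the $k$ coordinates of $(\varphi-g')\alpha$, and define

$$g^{\pm}=\frac{\varphi+g'}{2}\pm\sigma\,\frac{\varphi-g'}{2}.$$

Both functions have values in $\{0,1\}$, and

$$\int g^\pm\alpha=\tfrac12\int(\varphi+\eta')\alpha=\int\eta\alpha .$$

Between sign changes of $\sigma$, the functions $g^+$ and $g^-$ are $\varphi$ and $g'$ in some order. At a sign change they have at most two jumps between them. Their total number of jumps is therefore at most

$$(h-1)+(h-1+2k)+2k=2(h-1+2k).$$

One of the two functions thus satisfies the lemma.

For general $\eta$, note that a 0–1 function with at most $j$ jumps is described by its initial value and points $0\le\tau_1\le\dots\le\tau_j\le b$. These descriptions form a compact set on which $\int g\alpha$ is continuous. The set of attainable integrals is therefore closed, and the lemma follows by approximating the values of $\eta$ with dyadic numbers. ♦

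The algorithm has an integer parameter $Q\ge3$ and proceeds in *scaling phases*. The $\Delta$-scaling phase begins with a reduced state whose fractional segments have at most $Q\Delta$ elements each. It ends with a reduced state whose fractional segments have at most $\Delta$ elements each.

At the start of the phase, we divide each fractional segment into at most $Q$ *blocks* of at most $\Delta$ consecutive elements. This division is provisional, and no cuts are made yet. List all the blocks in order as $B_1,\dots,B_b$, where $b\le kQ$.

A *pattern* consists of a set $J$ of at most $3k$ *free* blocks, together with a label 0 or 1 for each maximal run of consecutive blocks in the list that are not free. Write $w_j$ for the label of a block $B_j$ that is not free, and $z(B_j)$ for the current value of $z$ on $B_j$. The pattern is *feasible* if the free blocks can be given values $w_j\in[0,1]$ such that

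$$\sum_{j=1}^b w_j\,a(B_j)=\sum_{j=1}^b z(B_j)\,a(B_j). \tag{3}$$

Testing a pattern is a linear program with $k$ equations and at most $3k$ variables.

```
algorithm length scaling;
begin
  z := y; reduce;
  Q := ⌈L^(1/P)⌉; Δ := Q^P;
  while Δ > 1 and some segment is fractional do
  begin
    Δ := Δ/Q;
    divide each fractional segment into at most Q blocks of length at most Δ;
    enumerate patterns until a feasible one is found, with solution w;
    cut at both ends of every free block;
    set z := w_j on each block B_j;
    reduce;
  end;
end;
```

**Figure 2.** The length scaling algorithm.

**Lemma 5.** *In every scaling phase a feasible pattern exists. The phase makes at most $6k$ cuts and ends with a reduced state whose fractional segments have at most $\Delta$ elements each.*

**Proof.** On the unit interval from $j-1$ to $j$, define $\alpha=a(B_j)$ and $\eta=z(B_j)$. There are at most $k$ fractional segments, so Lemma 4 applies with $h\le k$. It gives a 0–1 function $g$ with fewer than $3k$ jumps.

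For each jump, place in $J$ one block whose closed unit interval contains that jump. Then $g$ is constant on every maximal run of the other blocks, and we take this constant as the label of the run. Setting $w_j=\int_{j-1}^j g$ satisfies (3), so the pattern is feasible.

Now consider any feasible pattern. Cutting at the ends of its free blocks takes at most $6k$ cuts. Each resulting part of a formerly fractional segment is either a free block or lies within one labeled run. Hence the new vector $z$ is constant on every segment, and it satisfies (2) because of (3). Only free blocks can be fractional, and this remains true after the procedure *reduce*. ♦

We next bound the running time. A pattern with $j$ free blocks has at most $j+1$ labeled runs. We use the standard inequality $\sum_{j\le d}\binom{b}{j}\le(\mathrm{e}b/d)^d$, valid for $1\le d\le b$. The number of patterns in a phase is at most

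$$2^{3k+1}\sum_{j\le3k}\binom{kQ}{j}\le2^{3k+1}\left(\frac{\mathrm{e}Q}{3}\right)^{3k}\le2(2Q)^{3k}. \tag{4}$$

The factor $2^{3k}$ in (4) would be too large for short sequences. On those sequences, however, the halving algorithm already makes few cuts.

**Theorem 4.** *For every positive integer $P$, a final state of the sequence rounding problem with at most $6kP$ cuts can be found deterministically in time $L^{4k/P}$ times a polynomial in the input size. The polynomial does not depend on $k$ or $P$.*

**Proof.** If $L\le2^{6P}$, use the halving algorithm. By Lemma 3, it makes at most $6kP$ cuts.

Otherwise, let $R=L^{1/P}>64$ and use the length scaling algorithm with $Q=\lceil R\rceil$. Since $Q^P\ge L$, Lemma 5 shows that it reaches a final state in at most $P$ phases and with at most $6kP$ cuts. Here $P<\log L$. Also $2Q\le4R\le R^{4/3}$, so by (4) each phase tests at most $2R^{4k}=2L^{4k/P}$ patterns. Each test takes polynomial time, since the numbers in a reduced state have polynomial size. ♦

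We can now state the main result.

**Theorem 5.** *Under Assumptions 1 and 2, and for every positive integer $P$, a solution of (1) with value at least $\lfloor v^*\rfloor-3k(P+1)$ can be found deterministically in $n^{4k/P}$ times polynomial time. In particular, a solution with value at least*

$$\lfloor v^*\rfloor-3k(k+1)$$

*can be found in time polynomial in the input size, with $k$ part of the input.*

**Proof.** Solve the linear program (1a)–(1d). If $v^*<1$, return the zero flow. Otherwise, multiply the optimal flow by $\lfloor v^*\rfloor/v^*$. The result satisfies (1b)–(1d) and has integer value. Apply Theorem 1 and Theorem 4, with $L\le n$ and $\gamma\le6kP$. For the last statement, take $P=k$. ♦

Theorem 4 also applies directly to necklaces.

**Theorem 6.** *A necklace with $k$ types of beads can be split among $q$ thieves with at most $(q-1)(6k^2+2k)$ cuts, deterministically and in time polynomial in $k$, $q$ and the number of beads.*

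**Proof.** For each type, set aside fewer than $q$ beads so that the number remaining is divisible by $q$. Give the beads set aside of that type to different thieves. This accounts for at most $2k(q-1)$ cuts.

Suppose that $q'\ge2$ thieves have yet to be served, and that the remaining beads contain exactly $q'$ shares of each type. Regard these beads, in order, as one segment. Let $a_p$ be the unit vector of the type of bead $p$, and let $y_p=1/q'$. Apply Theorem 4 with $P=k$.

By linear independence, the final state has at most one fractional bead of each type. The right-hand side of (2) is integral, so in fact no bead is fractional. Give the beads with $z_p=1$ to one thief, and repeat with the others.

Two adjacent beads that were not set aside can go to different thieves only if a cut separates them in one of these $q-1$ rounds. Each round makes at most $6k^2$ cuts. ♦

## 5. CONVEX COST FLOWS

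We now replace (1d) by

$$\sum_{e\in A}C^r_e(x_e)\le D^r\quad\text{for } r=1,\dots,k. \tag{5}$$

The capacities and budgets remain finite nonnegative integers. We make the following assumptions about the costs:

1. Each $C^r_e$ is convex and nondecreasing on $[0,u_e]$, and $C^r_e(0)=0$.
2. Each $C^r_e$ is linear between successive integers.
3. At integer points, $C^r_e$ takes integer values of polynomial size, which can be evaluated in polynomial time.

Let $v^*$ again denote the real optimum. Capacity expansion with several resources has this form, with zero cost up to the existing capacity of an arc and linear cost beyond it.

The relaxation is a linear program with possibly exponentially many constraints. By convexity, (5) is equivalent to the family of inequalities obtained by replacing each $C^r_e$ with any one of its linear pieces. These inequalities have polynomial size. If a point violates (5), the pieces containing its coordinates give a violated inequality. The ellipsoid method therefore finds an exact optimum in polynomial time (Grötschel, Lovász and Schrijver [1988]).

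Multiplying this optimum by $\lfloor v^*\rfloor/v^*$ gives a flow $x^0$ that still satisfies (5), because the costs are nondecreasing. On the box $\lfloor x^0\rfloor\le x\le\lceil x^0\rceil$, every cost function is affine. Lemma 1 and the construction of $x'$ in Theorem 1 stay within this box. They therefore apply with $c^r_e$ equal to the slope of $C^r_e$ there. The remaining steps of Theorem 1 only decrease arc flows, so they preserve (5). This gives the following theorem.

**Theorem 7.** *Under the assumptions of this section, Theorem 5 holds with (5) in place of (1d).* ♦

## 6. MATCHINGS AND MATROID INTERSECTION

In this section, each element $e$ has a nonnegative rational cost vector $c(e)$ of dimension $k$ and a rational weight $w(e)$ with $0\le w(e)\le W$. The budgets are nonnegative. Let $w^*$ be the maximum weight of a point that satisfies the budgets and lies in the matching polytope or the matroid intersection polytope, as appropriate. Put $K=k+1$.

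**Lemma 6.** *Suppose that a set of elements is arranged in disjoint paths and even cycles. Suppose also that $x$ has rational entries in $[0,1]$, with $x_e+x_f=1$ whenever $e$ and $f$ are neighbors. In polynomial time we can find a set $I$ containing no two neighbors such that*

$$c(I)\le\sum_e x_ec(e)\qquad\text{and}\qquad w(I)\ge\sum_e x_ew(e)-13K^2W.$$

**Proof.** Make each path or cycle a segment, with $y$ equal to the value of $x$ on its first element. Let $a_e=(c(e),w(e))$ in odd positions and $a_e=-(c(e),w(e))$ in even positions. Apply Theorem 4 in dimension $K$, with $P=K$.

Put $x'_e=z_e$ in odd positions and $x'_e=1-z_e$ in even positions. By (2), $x'$ has the same costs and weight as $x$. Keep the elements with $x'_e=1$. This discards at most $K$ fractional elements.

Two neighbors can both be kept only if they lie in different segments. There is one such pair for each cut, and at most one more for each cycle that contains a cut. This gives at most $12K^2$ pairs, and we delete one element from each. ♦

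**Theorem 8.** *For two matroids given by independence oracles, a common independent set that satisfies all $k$ budgets and has weight at least $w^*-(13K^2+6k)W$ can be found in polynomial time.*

**Proof.** Find an optimal vertex $x$ of the relaxation, and let $F$ be its set of fractional elements. In each matroid, the sets whose rank constraints are tight are closed under union and intersection. Take a maximal nested sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_p$ of tight sets. Its incidence vectors span those of all the tight sets. These steps take polynomial time by submodular function minimization and the ellipsoid method (see Schrijver [2003]).

Call the nonempty sets $F\cap(S_j\setminus S_{j-1})$ *groups*. The sum of $x$ over a group is an integer, so each group has at least two elements. Let $g$ be the total number of groups in the two matroids. Since $x$ is a vertex, the $g$ group sums and the $k$ costs determine $x$ on $F$. Hence $|F|\le g+k$.

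Each element of $F$ has one *slot* for each matroid. Call a slot *regular* if the element belongs to a group of size two in that matroid. Suppose that there are $g_2$ groups of size two and $\rho$ irregular slots. Then $2|F|=2g_2+\rho$ and $g\le g_2+\rho/3$. It follows that $\rho\le6k$.

Regard the two elements of a group of size two as neighbors. Their values sum to one. The links alternate between the two matroids, so they arrange $F$ in paths and even cycles. Apply Lemma 6, delete every element with an irregular slot, and add all elements with $x_e=1$. The resulting set $I$ satisfies the budgets and has the stated weight.

It remains to prove independence. Fix one matroid, with rank function $\operatorname{rk}$, and append the ground set to its nested sequence as $S_{p+1}$. For $1\le j\le p+1$, let $T=I\cap(S_j\setminus S_{j-1})$. This set contains at most one fractional element, and its other elements have value one. Since $S_{j-1}$ is tight,

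$$|T|-1<x(T)\le\operatorname{rk}(T\cup S_{j-1})-\operatorname{rk}(S_{j-1}).$$

Thus $T$ is independent after $S_{j-1}$ is contracted. Induction on $j$ shows that $I$ is independent. ♦

For general graphs, we merge matchings in pairs, as Grandoni and Zenklusen [2010] did for two budgets.

**Theorem 9.** *In any graph, a matching that satisfies all $k$ budgets and has weight at least $w^*-13K^2\lceil\log(k+2)\rceil W$ can be found in polynomial time.*

**Proof.** Solve the relaxation and express the optimum as a convex combination of matchings (Grötschel, Lovász and Schrijver [1988]). By Carathéodory's theorem in dimension $K$, we can retain at most $k+2$ matchings while preserving the average costs and the average weight.

Consider two of them, $M$ and $M'$, with coefficients $\lambda$ and $\lambda'$. Their symmetric difference consists of paths and even cycles. Apply Lemma 6 to it, with value $\lambda/(\lambda+\lambda')$ on $M$ and $\lambda'/(\lambda+\lambda')$ on $M'$, and then add $M\cap M'$. Replace the pair by the resulting matching, with coefficient $\lambda+\lambda'$. No average cost increases, and the average weight falls by at most $13(\lambda+\lambda')K^2W$.

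A round of merges on disjoint pairs therefore loses at most $13K^2W$. After at most $\lceil\log(k+2)\rceil$ rounds, one matching remains. ♦
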